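\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{defi}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ms}{\mathrm{ms}}

\begin{document}

\title[The Cost of Two-Pass Reconstruction]
{The Exact Cost of Two-Pass Kaczmarz Reconstruction for Separable Noisy Tensor Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A separable blur can be inverted by running a Kaczmarz solver along one image direction and then along the other. We determine how much accuracy this procedure gives up. Under a source condition of order $\nu$ and noise of size $\delta$, the optimal error has order $\delta^{\nu/(\nu+1)}$. For spectra without large gaps, the best two-pass error has order $\delta^{\nu/(\nu+2)}$, however the damping, relaxation and iteration counts are prescribed. More generally, in $d$ directions the best sum of $r$ separable reconstructions has error of exact order $\delta^{\nu/(\nu+1+(d-1)/r)}$. For reconstruction maps with tensor-train ranks $r_1,\dots,r_{d-1}$, the term $(d-1)/r$ becomes $\sum_j1/r_j$. The constants do not depend on the ranks or the matrix sizes. We attain the rank-$r$ rate with $rd$ passes of spectrally damped tensor randomized Kaczmarz, even when the operators are also noisy. Recovering the optimal order takes $\Theta(\log(1/\delta))$ separable terms, or $\Theta(\log\log(1/\delta))$ passes if arbitrary directional filters may be chained. For Gaussian blur and Sobolev images, we also find the exact asymptotic constant.
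\end{abstract}

\maketitle

\section{Introduction}

Randomized Kaczmarz iterations solve a linear system by visiting one equation at a time. They converge linearly in expectation on consistent systems \cite{SV}. With noisy data they reach an error horizon governed by the smallest singular value \cite{Needell}, and this remains true when the matrix is noisy as well \cite{Bergou,GanWu}. For an ill-posed problem that horizon is too large to be useful, so the iteration is stopped early. The regularizing effect of stopping such stochastic iterations is studied in \cite{JinLu,JPS}.

Ma and Molitor \cite{MaMolitor} carried the method over to the t-product of Kilmer and Martin \cite{KM}. Lee and Choi \cite{LeeChoi} added relaxation and damping for doubly noisy data, obtaining the spectrally damped tensor randomized Kaczmarz method (SD-TRK). They restore an image with separable blur in two passes: SD-TRK is run in one direction, and its output becomes the right-hand side for a run in the other. Their experiment compares two updates inside this pipeline. Our question concerns the pipeline itself. How much accuracy is lost by treating the directions one at a time, and how many such reconstructions must be combined to recover it?

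The benchmark is classical. Under a source condition of order $\nu$, truncated singular value decomposition (SVD) has the optimal worst-case order $\delta^{\nu/(\nu+1)}$ \cite{EHN}. For a separable operator it can be computed from SVDs of the factors \cite{HNO}, which a row-action method avoids forming. Regularizing the factors separately is also common outside imaging. Examples are factored Tikhonov damping \cite{MG} and two-step kernel ridge regression, which is analyzed as a spectral filter in \cite{Stock}. Separated approximations of operators and filters are known from exponential sums \cite{BH}, difference formulas \cite{BM} and Zolotarev numbers \cite{BT}. These results approximate a prescribed operator. They do not give the best reconstruction error among all maps of a prescribed rank, and to our knowledge that error has not been determined before.

Our lower bound follows the trade-off between bias and noise amplification from one direction to the next. It is a quantitative relative of two arguments for read-once branching programs: isolating a basis of least weight \cite{AGKS}, and tracking the interval of counts represented by a state \cite{Wang}. Our upper bound starts from Smolyak's sparse-grid sum \cite{Smolyak} and compresses it by polynomial interpolation, a device from the theory of border rank \cite{Bini}.

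We obtain the following results.
\begin{itemize}
\item We find the best error among all linear maps with tensor-train ranks $r_1,\dots,r_{d-1}$. It has order $\delta^{\nu/(\nu+1+S)}$ with $S=\sum_j1/r_j$, uniformly in the ranks. The lower bound holds for every separable operator whose factors have no large spectral gaps.
\item We show that dependence between the passes does not improve the exponent. For spectral filters, neither does choosing the parameters with knowledge of the true image.
\item We attain the rate with $S=(d-1)/r$ by combining $r$ runs of $d$-pass SD-TRK on doubly noisy data. We then determine the order of the number of terms, and of chained passes, needed for optimal accuracy.
\item For Gaussian blur and Sobolev smoothness $\beta$, we show that $r$ two-pass terms lose exactly the asymptotic factor $(1+1/r)^{\beta/2}$.
\end{itemize}

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:error} states the limits of directional reconstruction. Section~\ref{sec:method} presents the combined method. Section~\ref{sec:gauss} treats Gaussian blur, and Section~\ref{sec:con} discusses the scope of the results. The longer proofs are in the appendices.

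\section{Preliminaries}\label{sec:pre}

\subsection*{Notation}
An array with $d\ge2$ directions is identified with a vector in a tensor product space. Thus $\|x\|$ is its Frobenius norm, and $F_1\otimes\cdots\otimes F_d$ applies the matrix $F_j$ along direction $j$. For a matrix $K$, we write $\|K\|$ for the spectral norm and $|K|=(K^*K)^{1/2}$. For a multi-index, $|k|=k_1+\cdots+k_d$. Scalars are complex, and $\E$ averages over the randomness of the algorithm.

\subsection{Separable systems}
Let $A_1,\dots,A_d$ be matrices with $\|A_j\|\le1$, and put $K=A_1\otimes\cdots\otimes A_d$. Fix $\nu>0$ and $\delta\in(0,1)$. The data are
\begin{equation}\label{eq:model}
b=Kx^\star+e,\qquad x^\star=|K|^\nu w,\qquad \|w\|\le1,\qquad\|e\|\le\delta .
\end{equation}
The worst-case error of a linear, possibly random, map $R$ is
\[
\err(R)=\sup\big(\E\|Rb-x^\star\|^2\big)^{1/2},
\]
where the supremum is over all $w$ and $e$ in \eqref{eq:model}.

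We fix an SVD of each factor. Products of their singular triples are singular triples $(\sigma,u,v)$ of $K$, with $Kv=\sigma u$. A \emph{spectral filter} is a map that sends each such $u$ with $\sigma>0$ to a multiple of $v$. The filter that inverts $K$ on a set $\Omega$ of these triples and vanishes on the orthogonal complement satisfies
\begin{equation}\label{eq:cutoff}
\err(R)\le\max_{\text{outside }\Omega}\sigma^\nu+\max_{\Omega}\frac\delta\sigma .
\end{equation}
Keeping the triples with $\sigma>\delta^{1/(\nu+1)}$ gives the benchmark $2\delta^{\nu/(\nu+1)}$.

A lower bound requires the problem to be ill-posed at the noise level considered.

\begin{ass}\label{ass:gap}
There is $g\ge1$ such that, for every $j$ and every $y\in[\delta^{1/(\nu+1)},1]$, the matrix $A_j$ has a singular value in $[y/g,y]$.
\end{ass}

For example, singular values $1,2^{-a},3^{-a},\dots$ satisfy this with $g=2^a$ once the matrices are large enough. Statements about $\delta\to0$ refer to families with $d$, $\nu$ and $g$ fixed. Our upper bounds do not use the assumption.

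\subsection{Directional SD-TRK passes}
In the image model of \cite[Section 5.2]{LeeChoi}, each blur tensor has one nonzero frontal slice. A pass with the observed matrix $\tilde A$, whose rows are $a_i$, therefore applies the update
\begin{equation}\label{eq:update}
x^{t+1}=x^t+\frac{\omega}{\|a_{i_t}\|^2+\lambda}\,a_{i_t}^*\big(b_{i_t}-a_{i_t}x^t\big)
\end{equation}
to every fiber in the chosen direction, using the same row indices for all fibers. Suppose that the parameters and the iteration count are chosen independently of $b$. Whether the pass starts from zero or from its right-hand side, it multiplies all fibers by one random matrix. The two-pass output is then $(F_1\otimes F_2)b$. If the passes are independent, the mean map $\E F_1\otimes\E F_2$ is also a Kronecker product.

For general t-product operators and frequency-dependent damping, the same description holds in each Fourier slice. Our lower bounds then apply to any slice satisfying Assumption~\ref{ass:gap}.

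\begin{defi}
The \emph{Kronecker rank} of $R$ is the least number of products $F_1\otimes\cdots\otimes F_d$ that sum to $R$. For $1\le j<d$, its $j$-th \emph{tensor-train rank} is the least number of products $L\otimes L'$ that sum to $R$, where $L$ acts on the first $j$ directions and $L'$ on the others.
\end{defi}

The second notion is the rank used for operators in the tensor-train format \cite{Oseledets}. Each tensor-train rank is at most the Kronecker rank, and the two agree when $d=2$. For positive integers $r_1,\dots,r_{d-1}$, we set
\begin{equation}\label{eq:s}
S=\sum_{j=1}^{d-1}\frac1{r_j},\qquad s=\delta^{1/(\nu+1+S)},\qquad\text{so that}\quad \delta s^{-1-S}=s^\nu .
\end{equation}

\section{Error Analysis of Directional Reconstruction}\label{sec:error}

\subsection{The exact rate for prescribed ranks}
The obstruction is easy to see for two passes. Suppose that a product filter restores the components whose directional singular values are $(1,1)$, $(y,1)$ and $(1,y)$. It then restores the component $(y,y)$ too. It amplifies noise by about $y^{-2}$, although a joint filter with the same bias amplifies it only by $y^{-1}$.

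The next lemma extends this observation to any ranks and any number of directions. The $j$-th unfolding of an array is the matrix whose rows are indexed by its first $j$ indices and whose columns are indexed by the others.

\begin{lemma}\label{lem:key}
Let $M\ge0$ be an integer and let $0<\alpha<1$. Suppose that the $j$-th unfolding of $\varphi:\{0,\dots,M\}^d\to\mathbb C$ has rank at most $r_j$ for each $j<d$, and that
\[
|1-\varphi(k)|\le\tfrac12\,4^{|k|-M}\qquad\text{for all }k.
\]
Then
\[
\max_k\alpha^{-|k|}|\varphi(k)|\ge4^{-d}\alpha^{d^2-M(1+S)} .
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. A single unfolding accounts only for its own term $1/r_j$. The lemma shows that these losses add up, even though $\varphi$ may have large entries and arbitrary cancellations.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:gap} hold. Then
\[
c\,\delta^{\nu/(\nu+1+S)}\le\inf_R\err(R)\le2\,\delta^{\nu/(\nu+1+S)},
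\]
where the infimum is over deterministic linear maps with tensor-train ranks at most $r_1,\dots,r_{d-1}$, and
\[
c=\min\big\{\tfrac12g^{-d\nu},\ 4^{-d-(d^2+d)/\nu}\big\}.
\]
The lower bound also holds for every random linear map whose mean satisfies these rank bounds.
\end{theorem}

Appendix~\ref{app:main} contains the proof. For two independent SD-TRK passes we have $S=1$, so the worst-case error is at least $c\delta^{\nu/(\nu+2)}$. This holds for all prescribed sampling rules, relaxation parameters, damping parameters and iteration counts. It also holds whatever perturbed operators are supplied to the passes.

\subsection{Dependent passes and tuned parameters}
Two modifications fall outside Theorem~\ref{thm:main}. Correlating the passes can raise the rank of the mean map, and choosing parameters from the data makes the method nonlinear. The following result covers the first in general and the second for spectral filters.

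\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{ass:gap} hold, and put $\ell=1+\log(1/\delta)$.
\begin{enumerate}
\item[(i)] If a random linear map $R$ has tensor-train ranks at most $r_1,\dots,r_{d-1}$ almost surely, then $\err(R)\ge c\,s^\nu/\sqrt{2\ell^d}$.
\item[(ii)] There is one pair $(x^\star,e)$ satisfying \eqref{eq:model} such that every spectral filter $R$ with these rank bounds has
\[
\|Rb-x^\star\|\ge\ell^{-d/2}\big(c\,s^\nu-\delta^{\nu/(\nu+1)}\big).
\]
\end{enumerate}
\end{theorem}

This is also proved in Appendix~\ref{app:main}. For fixed ranks, the subtracted term in (ii) is of lower order. Hence directional Tikhonov, Landweber and truncated SVD passes cannot improve the exponent, even if an oracle that knows $x^\star$ selects their parameters.

\section{Combined-Pass SD-TRK}\label{sec:method}

We now attain the lower bound with sums of Kaczmarz passes. Throughout this section all $r_j$ equal $r$, so $S=(d-1)/r$. The algorithm sees only perturbed matrices $\tilde A_j$.

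In direction $j$, run \eqref{eq:update} from zero with $0<\omega\le1$ and $\lambda\ge0$. Sample rows independently, with probabilities proportional to $\|a_i\|^2+\lambda$. This rule is used in \cite{DENX}, and it agrees with that of \cite{LeeChoi} when $\lambda=0$ or the rows have equal norms. If $\lambda=0$, we assume $\tilde A_j\ne0$. The row sequences in different directions are independent. Let $F_j(t)$ be the matrix that sends a right-hand side to the $t$-th iterate. If $\tilde A_j$ has $m_j$ rows, define
\[
h_j=\frac{\omega}{\|\tilde A_j\|_F^2+m_j\lambda},\qquad
\tau_k=s^{-2(k+1)/r},\qquad t_{j,k}=\lfloor\tau_k/h_j\rfloor\quad(k\ge0).
\]
With $t_{j,-1}=0$, put
\[
\Delta_{j,k}=F_j(t_{j,k})-F_j(t_{j,k-1}),\qquad
G_j(z)=\sum_{k=0}^{r-1}z^k\Delta_{j,k}.
\]
Applying $G_j(z)$ takes one pass, during which $r$ iterates are combined.

The sparse-grid construction would sum $\bigotimes_j\Delta_{j,k_j}$ over $|k|<r$. Even after telescoping in one direction, that expression has $\binom{r+d-2}{d-1}$ terms. We use only $r$ terms:
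\begin{equation}\label{eq:R}
R_r=\sum_{l=1}^r w_l\,G_1(z_l)\otimes\cdots\otimes G_d(z_l),
\end{equation}
where
\[
z_l=s^{1/r}\exp(2\pi\mathrm il/r),\qquad w_l=\frac1r\sum_{m=0}^{r-1}z_l^{-m}.
\]
For $r=1$ and $d=2$, this is the two-pass method started from zero.

\subsection{Error analysis}
Let $\vartheta$ be the largest value of $\omega\|a_i\|^2/(\|a_i\|^2+\lambda)$ among all rows that can be sampled, in all directions. This effective relaxation can be reduced by decreasing $\omega$ or increasing $\lambda$.

\begin{theorem}\label{thm:kacz}
Suppose that $\|\tilde A_j-A_j\|\le\delta$ for all $j$ and that $\vartheta\le s^{2\nu}r^{-2d}$. Then
\[
\err(R_r)\le C\,\delta^{\nu/(\nu+1+(d-1)/r)},
\]
where $C$ depends only on $d$ and $\nu$.
\end{theorem}

The proof is in Appendix~\ref{app:kacz}. Together with Theorem~\ref{thm:main}, it shows that maps of Kronecker rank $r$ achieve the same order as the larger class with tensor-train ranks $r$.

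\begin{cor}\label{cor:rank}
Under Assumption~\ref{ass:gap}, the best error of a deterministic linear map of Kronecker rank at most $r$ has order $\delta^{\nu/(\nu+1+(d-1)/r)}$, uniformly in $r$. As $\delta\to0$, it is $O(\delta^{\nu/(\nu+1)})$ if and only if $r=\Omega(\log(1/\delta))$.
\end{cor}

\begin{proof}
By independence, $\E R_r$ has Kronecker rank at most $r$. Jensen's inequality gives $\err(\E R_r)\le\err(R_r)$. Theorems~\ref{thm:main} and~\ref{thm:kacz} now give the first claim. The second follows from
\[
\log\frac{s^\nu}{\delta^{\nu/(\nu+1)}}=\frac{\nu S\log(1/\delta)}{(\nu+1)(\nu+1+S)}.\qedhere
\]
\end{proof}

Table~\ref{tab:rates} lists some of the exponents.

\begin{table}[ht]
\centering
\caption{Exponent of $\delta$ in the best error for $\nu=1$}
\label{tab:rates}
\begin{tabular}{c|c|c|c|c}
\hline
 & $r=1$ & $r=2$ & $r=4$ & Unrestricted\\
\hline
Images ($d=2$) & $1/3$ & $2/5$ & $4/9$ & $1/2$\\
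Volumes ($d=3$) & $1/4$ & $1/3$ & $2/5$ & $1/2$\\
\hline
\end{tabular}
\end{table}

\subsection{Implementation}
Algorithm~\ref{alg} evaluates \eqref{eq:R} in $rd$ passes, without an SVD. The row sequences are reused for all $l$, so the cancellation between the $r$ terms holds for every realization.

\begin{algorithm}[ht]
\caption{Combined-pass SD-TRK}\label{alg}
\begin{algorithmic}[1]
\Require $\tilde A_1,\dots,\tilde A_d$, data $b$, parameters $r,s,\omega,\lambda$
\State Draw one row sequence for each direction, and set $x=0$
\For{$l=1,\dots,r$}
  \State $y\gets b$
  \For{$j=1,\dots,d$}
    \State Run \eqref{eq:update} from zero along direction $j$, with right-hand side $y$
    \State $y\gets\sum_{k=0}^{r-1}z_l^k\,(x^{t_{j,k}}-x^{t_{j,k-1}})$
  \EndFor
  \State $x\gets x+w_ly$
\EndFor
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\subsection{Chained passes}
A pipeline can also reuse intermediate results, as in iterative refinement. A \emph{program with $m$ passes} starts from $y_0=b$. For $i=1,\dots,m$, it obtains $y_i$ by applying a fixed matrix along one direction to a fixed linear combination of earlier arrays. Its output is a fixed linear combination of the arrays $y_i$.

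\begin{theorem}\label{thm:chain}
Under Assumption~\ref{ass:gap}, every program with $m$ passes has error at least $c\,\delta^{\nu/(\nu+1+(d-1)2^{-m})}$. For every integer $B\ge0$, some program with at most $d+2d^2B$ passes has error at most $2\delta^{\nu/(\nu+1+(d-1)2^{-B})}$. Hence $\Theta(\log\log(1/\delta))$ passes are necessary and sufficient for the optimal order.
\end{theorem}

\begin{proof}
Suppose that the maps $b\mapsto y_0,\dots,y_{i-1}$ are linear combinations of a common list of Kronecker products. The next pass at most doubles the list. The output therefore has Kronecker rank at most $2^m$, and Theorem~\ref{thm:main} applies.

For the construction, let $r=2^B$. First use $d$ passes to invert each $A_j$ on its singular values greater than $s$. Assign such a singular value $\sigma_j$ the $B$-digit binary number $k_j=\lfloor r\log\sigma_j/\log s\rfloor$. We project onto the components with $|k|<r$ by adding these numbers digit by digit.

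Keep the array split into pieces according to a counter, initially zero. For the current digit, take each direction in turn. Apply to every piece the directional projection onto the right singular vectors whose digit is one, obtain the complementary part by subtraction, and increase the counter of the projected part by one. After all directions, replace each counter by the integer part of its half and move to the next digit. Pieces with equal counters are added together. The counter never exceeds $2d-1$, so each digit takes at most $2d^2$ passes.

The final counter is $\lfloor|k|/r\rfloor$, and we output the piece where it is zero. Every triple with $\sigma>s$ is kept. Every kept triple has $\sigma>s^{(|k|+d)/r}\ge s^{1+S}$. Now use \eqref{eq:cutoff} and \eqref{eq:s}. The last claim follows from the identity in the proof of Corollary~\ref{cor:rank}.
\end{proof}

Unlike Algorithm~\ref{alg}, this construction uses spectral projections of the factors.

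\section{Image Reconstruction under Gaussian Blur}\label{sec:gauss}

The source condition in \eqref{eq:model} is strong when the blur is Gaussian, as it is in \cite{LeeChoi}. We therefore also consider ordinary Sobolev smoothness. On periodic images, let $K$ multiply the Fourier coefficient $x_{mn}$ by $\exp(-\tau(m^2+n^2))$, where $\tau>0$. For a fixed $\beta>0$, replace the source condition by
\[
\sum_{m,n\in\mathbb Z}(1+m^2+n^2)^\beta|x^\star_{mn}|^2\le1 .
\]
Put $\Lambda=\tau^{-1}\log(1/\delta)$.

\begin{theorem}\label{thm:gauss}
As $\delta\to0$, the best error among bounded linear maps is $(1+o(1))\Lambda^{-\beta/2}$. For fixed $r$, the best error among those of Kronecker rank at most $r$ is
\[
(1+o(1))\Big(1+\frac1r\Big)^{\beta/2}\Lambda^{-\beta/2}.
\]
\end{theorem}

\begin{proof}
Fix $\eta\in(0,1)$. For the upper bound, put $a=(1-\eta)\Lambda r/(r+1)$ and invert $K$ on the modes with
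\[
\lfloor rm^2/a\rfloor+\lfloor rn^2/a\rfloor<r .
\]
Grouping by the first summand shows that the rank is at most $r$. Discarded modes have $m^2+n^2\ge a$, and kept modes have $m^2+n^2<(1-\eta)\Lambda$. The error is thus at most $a^{-\beta/2}+\delta^\eta$.

For the lower bound, put $a=(1+\eta)\Lambda r/(r+1)$. Suppose that maps of rank at most $r$ have $\err(R)\le(1-\eta)a^{-\beta/2}$ along a sequence $\delta\to0$. Let $m_i=\lceil\sqrt{ia/r}\,\rceil$ for $0\le i\le r$, and let $\varphi_{ij}$ be the diagonal entry of $RK$ at the mode $(m_i,m_j)$. The matrix $(\varphi_{ij})$ has rank at most $r$. Testing with one signal mode, and then with one noise mode, gives
\begin{align*}
|1-\varphi_{ij}|&\le\err(R)(1+m_i^2+m_j^2)^{\beta/2}\le1-\eta+o(1)&&(i+j\le r),\\
|\varphi_{ij}|&\le\err(R)\,\delta^{-1}\exp(-\tau(1+\eta)\Lambda)=o(1)&&(i+j>r).
\end{align*}
A subsequence converges to an antitriangular matrix with nonzero antidiagonal. That matrix has rank $r+1$, a contradiction. Now let $\eta\to0$.

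Without a rank bound, keep the modes with $m^2+n^2<(1-\eta)\Lambda$. For the converse, put $a=(1+\eta)\Lambda$. If $\err(R)\le(1-\eta)a^{-\beta/2}$, both displayed estimates hold at the mode $(\lceil\sqrt a\,\rceil,0)$, and they contradict each other.
\end{proof}

In this class, two passes lose a factor $\sqrt2$ in resolution. Equivalently, they need noise level $\delta^2$ to match, to leading order, the error that a joint filter achieves at noise level $\delta$.

\section{Conclusion}\label{sec:con}

Treating the directions of a separable system one at a time changes the attainable convergence exponent. A split of rank $r_j$ adds exactly $1/r_j$ to its denominator. Damping within a pass cannot remove this loss, while combining $r$ suitably weighted SD-TRK reconstructions reduces it as far as their rank allows.

The results are worst-case statements for noise bounded in norm, and we report no numerical experiments. Theorem~\ref{thm:kacz} uses known values of $\nu$ and $\delta$ and a small effective relaxation. It is optimal in accuracy for the given rank, and we make no claim that its number of row updates is optimal. Our lower bound for data-dependent parameters covers spectral filters only. Extending it to individual Kaczmarz trajectories with data-dependent stopping remains open.

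\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $Q=\max_k\alpha^{-|k|}|\varphi(k)|$. The hypothesis gives $Q\ge|\varphi(0)|\ge1/2$. Since $1+S\le d$, this proves the lemma when $M<d$. Assume from now on that $M\ge d$.

\subsection{The trade-off at a split}
Put $\psi=1-\varphi$. For $0\le j\le d$, consider complex functions $\xi$ on $\{0,\dots,M\}^j$. For $k'\in\{0,\dots,M\}^{d-j}$, write
\[
\varphi(\xi,k')=\sum_k\xi(k)\varphi(k,k'),\qquad \mu(\xi)=\sum_k\xi(k),
\]
and define $\psi(\xi,k')$ in the same way. Then $\mu(\xi)=\varphi(\xi,k')+\psi(\xi,k')$ for every $k'$. Define the seminorms
\[
P_j(\xi)=2\max_{k'}4^{M-|k'|}|\psi(\xi,k')|,\qquad
Q_j(\xi)=\max_{k'}\alpha^{-|k'|}|\varphi(\xi,k')|.
\]
For $0\le n\le M$, let
\[
f_j(n)=\min\{Q_j(\xi):\ \mu(\xi)=1,\ P_j(\xi)\le4^n\}.
\]
The point mass at zero is feasible by hypothesis. The minimum is attained, because $\mu$ vanishes on the common kernel of $P_j$ and $Q_j$, and $P_j+Q_j$ is a norm on the finite-dimensional quotient. The function $f_j$ is nonincreasing, and $f_0(0)=Q$.

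Every feasible $\xi$ has $|\psi(\xi,0)|\le1/2$, and hence $|\varphi(\xi,0)|\ge1/2$. Therefore
\begin{equation}\label{eq:half}
f_j(n)\ge\tfrac12\qquad(0\le n\le M).
\end{equation}
Let $\xi'$ be obtained from a function $\xi$ of $j-1$ indices by appending the fixed index $u$. Then $\mu(\xi')=\mu(\xi)$, $P_j(\xi')\le4^uP_{j-1}(\xi)$ and $Q_j(\xi')\le\alpha^uQ_{j-1}(\xi)$. Consequently,
\begin{equation}\label{eq:append}
f_j(n+u)\le\alpha^uf_{j-1}(n)\qquad(n,u\ge0,\ n+u\le M).
\end{equation}

\subsection{Low rank forces a staircase}
Fix $1\le j<d$, and abbreviate $f=f_j$ and $r=r_j$. We claim that $\{0,\dots,M-1\}$ splits into at most $r$ integer intervals such that each interval $[a,b]$ satisfies
\begin{equation}\label{eq:flat}
f(a+1)\le4f(b).
\end{equation}

Put $n_1=0$. Given $n_i$, let $n_{i+1}$ be the least $n\in(n_i,M-1]$ with $4f(n)<f(n_i+1)$, and stop if there is none. Use the $n_i$ as left endpoints. Then \eqref{eq:flat} holds by construction if $b>a$, and by monotonicity if $b=a$. It remains to bound the number of intervals.

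Suppose that $n_1,\dots,n_{r+1}$ exist, and let $\xi_i$ attain $f(n_i)$. The vectors $\varphi(\xi_i,\cdot)$ lie in the row space of the $j$-th unfolding. Hence there are scalars $\gamma_i$, not all zero, with
\[
\sum_{i=1}^{r+1}\gamma_i\varphi(\xi_i,\cdot)=0.
\]
Choose $m$ to maximize $|\gamma_1+\cdots+\gamma_m|$, and rescale so that this partial sum equals one. Each $\gamma_i$ is a difference of partial sums, so $|\gamma_i|\le2$. The function $\xi=\sum_{i\le m}\gamma_i\xi_i$ satisfies
\[
\mu(\xi)=1,\qquad P_j(\xi)\le2\sum_{i\le m}4^{n_i}\le\tfrac83\,4^{n_m}\le4^{n_m+1}.
\]
It is therefore feasible for $f(n_m+1)$. By the linear relation,
\[
f(n_m+1)\le Q_j(\xi)=Q_j\Big(\sum_{i>m}\gamma_i\xi_i\Big)\le2\sum_{i>m}f(n_i).
\]
If $m=r+1$, the sum is empty, contradicting \eqref{eq:half}. Otherwise, use $f(n_{i+1})<f(n_i+1)/4\le f(n_i)/4$. The right side is then at most $\frac83f(n_{m+1})<\frac23f(n_m+1)$, again a contradiction. This proves the claim.

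\subsection{Adding the losses}
Choose $x$ uniformly from $\{0,\dots,M-d\}$. For $1\le j<d$, let $[a_j,b_j]$ be the interval of the $j$-th partition that contains $x+j$. This partition divides the $M-d+1$ possible values of $x+j$ into at most $r_j$ groups. By the Cauchy--Schwarz inequality, the group containing $x+j$ has expected size at least $(M-d+1)/r_j$. We can therefore fix $x$ such that
\begin{equation}\label{eq:lengths}
\sum_{j=1}^{d-1}(b_j-a_j+1)\ge(M-d+1)S.
\end{equation}

Set $a_0=-1$, $b_d=M$ and $u_j=b_j-a_{j-1}-1$ for $1\le j\le d$. Each $u_j$ is nonnegative, since $b_j\ge x+j\ge a_{j-1}+1$. By \eqref{eq:append},
\[
f_j(b_j)\le\alpha^{u_j}f_{j-1}(a_{j-1}+1).
\]
Alternating this estimate with \eqref{eq:flat}, and using \eqref{eq:half}, gives
\[
\tfrac12\le f_d(M)\le4^{d-1}\alpha^{u_1+\cdots+u_d}\,Q.
\]
Finally, \eqref{eq:lengths} and $S\le d-1$ imply
\[
\sum_{j=1}^du_j=M+\sum_{j=1}^{d-1}(b_j-a_j-1)\ge M+(M-d+1)S-2(d-1)\ge M(1+S)-d^2 .
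\]
The lemma follows.\qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:oracle}}\label{app:main}

\subsection{The lower bound in Theorem~\ref{thm:main}}
Let $\alpha=4^{-1/\nu}$, and let $M$ be the largest integer with $\alpha^M\ge s$. Since $s\ge\delta^{1/(\nu+1)}$, Assumption~\ref{ass:gap} provides a singular triple of $A_j$ with singular value in $[\alpha^i/g,\alpha^i]$ for each $0\le i\le M$. Repetitions are allowed. Taking products gives triples $(\sigma_k,u_k,v_k)$ of $K$ such that
\[
g^{-d}\alpha^{|k|}\le\sigma_k\le\alpha^{|k|},\qquad k\in\{0,\dots,M\}^d.
\]

For a deterministic $R$ satisfying the rank bounds, put $\varphi(k)=\sigma_kv_k^*Ru_k$. Each product $L\otimes L'$ contributes a matrix of rank at most one to the corresponding unfolding of $\varphi$. Thus the $j$-th unfolding has rank at most $r_j$. We claim that
\begin{equation}\label{eq:test}
\varepsilon:=\max_k\max\Big\{\sigma_k^\nu|1-\varphi(k)|,\ \frac\delta{\sigma_k}|\varphi(k)|\Big\}\ge c\,s^\nu .
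\end{equation}
By definition, $|1-\varphi(k)|\le\varepsilon g^{d\nu}4^{|k|}$ and $\alpha^{-|k|}|\varphi(k)|\le\varepsilon/\delta$. If $\varepsilon g^{d\nu}>\frac124^{-M}$, the claim follows from $4^{-M}=\alpha^{\nu M}\ge s^\nu$. Otherwise Lemma~\ref{lem:key} applies. Since $\alpha^{-M}>\alpha/s$ and $1+S\le d$, it gives
\[
\varepsilon\ge\delta\,4^{-d}\alpha^{d^2}(\alpha/s)^{1+S}\ge4^{-d}\alpha^{d^2+d}s^\nu .
\]
This proves \eqref{eq:test}.

The choices $(w,e)=(v_k,0)$ and $(w,e)=(0,\delta u_k)$ show that $\err(R)\ge\varepsilon$. For a random map, Jensen's inequality gives $\err(R)\ge\err(\E R)$.

\subsection{The upper bound in Theorem~\ref{thm:main}}
Put $a=\log(1/s)$. Given positive directional singular values $\sigma_1,\dots,\sigma_d$, start from $y_0=0$. For $j<d$, let $y_j$ be $y_{j-1}+\log(1/\sigma_j)$ rounded down to a multiple of $a/r_j$. Let $y_d=y_{d-1}+\log(1/\sigma_d)$. Keep the product triple exactly when $y_j<a$ for all $j$, and let $R$ invert $K$ on the kept triples.

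On kept triples, $y_j$ takes at most $r_j$ values. Given its value, the conditions on the first $j$ directions and those on the remaining directions separate. The factor $1/\sigma$ also separates, so the $j$-th tensor-train rank is at most $r_j$.

Every triple with $\sigma>s$ is kept, since rounding only decreases the partial sums. The total amount lost in rounding is less than $aS$, so every kept triple has $\sigma>s^{1+S}$. Equations \eqref{eq:cutoff} and \eqref{eq:s} give $\err(R)\le2s^\nu$.\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}
We have $4^M\le s^{-\nu}\le1/\delta$, so there are at most $\ell^d$ multi-indices in \eqref{eq:test}. The test triples do not depend on $R$.

For (i), inequality \eqref{eq:test} holds almost surely. Each of the at most $2\ell^d$ quantities in the maximum has second moment at most $\err(R)^2$. Summing these moments gives $c^2s^{2\nu}\le2\ell^d\err(R)^2$.

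For (ii), let $J$ be the set of distinct test triples. Their left singular vectors are orthonormal, as are their right singular vectors. Take
\[
x^\star=|J|^{-1/2}\sum_J\sigma^\nu v,\qquad e=\delta|J|^{-1/2}\sum_Ju .
\]
For one triple, write $p=\sigma^\nu$ and $q=\delta/\sigma$. The corresponding coefficient of $Rb-x^\star$ is $|J|^{-1/2}D$, where $D=\varphi(p+q)-p$. Since $\varphi=(p+D)/(p+q)$,
\[
\max\{p|1-\varphi|,\ q|\varphi|\}\le\frac{pq}{p+q}+|D|\le\delta^{\nu/(\nu+1)}+|D|.
\]
The last step uses $\min\{p,q\}\le\delta^{\nu/(\nu+1)}$. By \eqref{eq:test}, some triple has $|D|\ge cs^\nu-\delta^{\nu/(\nu+1)}$, which proves (ii).\qed

\section{Proof of Theorem~\ref{thm:kacz}}\label{app:kacz}

Below, $C$ denotes constants depending only on $d$ and $\nu$. Summing over roots of unity gives $\sum_lw_lz_l^n=s^{\lfloor n/r\rfloor}$ for every integer $n\ge0$. Hence, for every realization,
\begin{equation}\label{eq:expand}
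R_r=\sum_{k\in\{0,\dots,r-1\}^d}s^{\lfloor|k|/r\rfloor}\,\Delta_{1,k_1}\otimes\cdots\otimes\Delta_{d,k_d}.
\end{equation}
Since $|k|\le r\lfloor|k|/r\rfloor+r-1$, we also have
\begin{equation}\label{eq:budget}
s^{\lfloor|k|/r\rfloor}\prod_j\sqrt{\tau_{k_j}}=s^{\lfloor|k|/r\rfloor-(|k|+d)/r}\le s^{-1-S}.
\end{equation}

\subsection{The operator noise}
Let $\tilde K=\bigotimes_j\tilde A_j$. Then $\|\tilde K\|\le2^d$ and $\|\tilde K-K\|\le(1+\delta)^d-1\le2^d\delta$.

We use the following theorem of Aleksandrov and Peller \cite{AP}. If $0<\theta<1$ and $|f(x)-f(y)|\le L|x-y|^\theta$ on $\mathbb R$, then all Hermitian matrices $H,H'$ satisfy $\|f(H)-f(H')\|\le C_\theta L\|H-H'\|^\theta$, where $C_\theta$ depends only on $\theta$.

Apply it with $\theta=\nu/(\nu+1)$ and $f(x)=\min\{|x|,2^d\}^\nu$ to $H=\left[\begin{smallmatrix}0&K\\K^*&0\end{smallmatrix}\right]$ and the corresponding matrix for $\tilde K$. The lower diagonal blocks give $\||K|^\nu-|\tilde K|^\nu\|\le C\delta^\theta\le Cs^\nu$. Therefore
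\begin{equation}\label{eq:reduce}
b=\tilde Kx^\star+e',\quad\|e'\|\le C\delta,\qquad
x^\star=|\tilde K|^\nu w+x',\quad\|x'\|\le Cs^\nu .
\end{equation}

\subsection{One pass}
Fix a direction, and write $A=\tilde A_j$, $h=h_j$ and $F=F_j$. For each row that can be sampled, its probability times the coefficient $\omega/(\|a_i\|^2+\lambda)$ equals $h$. The increment in \eqref{eq:update} thus has conditional mean $hA^*(b-Ax^t)$ and conditional second moment at most $h\vartheta\|b-Ax^t\|^2$. Also, $h\|A\|^2\le1$.

The mean iterate $\bar x^t$ is consequently the Landweber iterate. The matrix $\E F(t)$ vanishes on the orthogonal complement of the range of $A$, and on a singular triple it acts by
\begin{equation}\label{eq:landweber}
\E F(t)\,u=\frac{1-(1-h\sigma^2)^t}{\sigma}\,v .
\end{equation}
In particular, $\|\E F(t)\|\le\sqrt{ht}$ and $\|\E F(t)A\|\le1$.

Put $D^t=x^t-\bar x^t$ and $\rho^t=b-A\bar x^t=(I-hAA^*)^tb$. Using $\|(I-hA^*A)D\|^2\le\|D\|^2-h\|AD\|^2$, $\E D^t=0$ and $\vartheta\le1$, we obtain
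\begin{align*}
\E\|D^{t+1}\|^2&\le\E\|D^t\|^2-h\E\|AD^t\|^2+h\vartheta\big(\|\rho^t\|^2+\E\|AD^t\|^2\big)\\
&\le\E\|D^t\|^2+h\vartheta\|\rho^t\|^2 .
\end{align*}
Always $\|\rho^t\|\le\|b\|$. If $b=Ax$, summing a geometric series at each singular value gives $h\sum_t\|\rho^t\|^2\le\|x\|^2$.

For a random matrix $Z$, define the norm $\|Z\|_\ms=\|\E Z^*Z\|^{1/2}$. It is the largest root mean square of $\|Zb\|$ over unit vectors $b$. We have shown that
\begin{equation}\label{eq:variance}
\|F(t)-\E F(t)\|_\ms\le\sqrt{\vartheta ht},\qquad
\|(F(t)-\E F(t))A\|_\ms\le\sqrt\vartheta .
\end{equation}

\subsection{The mean reconstruction}
Fix a product singular triple of $\tilde K$ with $\sigma=\sigma_1\cdots\sigma_d>0$. Let $T_j$ be independent geometric variables on $\{1,2,\dots\}$ with success probabilities $h_j\sigma_j^2$. The numerator in \eqref{eq:landweber} is $\mathbb P(T_j\le t)$. Let $\kappa_j$ be the least $k\ge0$ with $h_jT_j\le\tau_k$. By \eqref{eq:expand}, the mean $\bar R=\E R_r$ sends $u$ to $\Phi v/\sigma$, where
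\[
\Phi=\E\Big[s^{\lfloor|\kappa|/r\rfloor}\,\mathbf 1\{\max_j\kappa_j<r\}\Big]\in[0,1].
\]

A geometric variable $T$ with success probability $p$ satisfies $\mathbb P(pT>y)\le\exp(1-y)$ and $\mathbb P(pT\le y)\le y$ for $y>0$. Thus $\E(pT)^{\nu/2}\le C$ and $\E(pT)^{-1/2}\le2$.

The definition of $\kappa_j$ gives $\max\{1,h_jT_j\}\ge s^{-2\kappa_j/r}$. If $|\kappa|\ge r$, the product of these maxima is therefore at least $s^{-2}$. Markov's inequality and $\sigma_j\le2$ yield
\[
1-\Phi\le\mathbb P(|\kappa|\ge r)\le s^\nu\prod_j\E\max\{1,h_jT_j\}^{\nu/2}\le C(s/\sigma)^\nu .
\]
On the other hand, \eqref{eq:budget} and $h_jT_j\le\tau_{\kappa_j}$ yield
\[
\Phi\le s^{-1-S}\prod_j\E(h_jT_j)^{-1/2}\le2^ds^{-1-S}\sigma .
\]
It follows that
\[
\|I-\bar R\tilde K\|\le1,\qquad\|(I-\bar R\tilde K)|\tilde K|^\nu\|\le Cs^\nu,\qquad\|\bar R\|\le2^ds^{-1-S}.
\]
With \eqref{eq:reduce} and \eqref{eq:s}, these estimates give $\|\bar Rb-x^\star\|\le Cs^\nu$.

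\subsection{The sampling error}
By \eqref{eq:landweber} and \eqref{eq:variance},
\begin{align*}
\|\E\Delta_{j,k}\|&\le2\sqrt{\tau_k},&\|\Delta_{j,k}-\E\Delta_{j,k}\|_\ms&\le2\sqrt{\vartheta\tau_k},\\
\|\E\Delta_{j,k}\tilde A_j\|&\le2,&\|(\Delta_{j,k}-\E\Delta_{j,k})\tilde A_j\|_\ms&\le2\sqrt\vartheta .
\end{align*}
The norm $\|\cdot\|_\ms$ is multiplicative on Kronecker products of independent matrices. Split each factor in \eqref{eq:expand} into its mean and its centered part. For each of the $r^d$ indices $k$, this produces $2^d-1$ products with at least one centered factor. Using $\vartheta\le1$ and \eqref{eq:budget}, we get
\[
\|(R_r-\bar R)\tilde K\|_\ms\le(4r)^d\sqrt\vartheta,\qquad
\|R_r-\bar R\|_\ms\le(4r)^d\sqrt\vartheta\,s^{-1-S}.
\]
Since $\|x^\star\|\le1$, equation \eqref{eq:reduce} and the hypothesis on $\vartheta$ give
\[
\big(\E\|(R_r-\bar R)b\|^2\big)^{1/2}\le(4r)^d\sqrt\vartheta\,(1+Cs^\nu)\le Cs^\nu .
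\]
Adding the bound for the mean reconstruction proves the theorem.\qed

\end{document}
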